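\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Elo}{\underline{\mathcal{E}}}
\newcommand{\Ehi}{\overline{\mathcal{E}}}
\newcommand{\rate}{\mathrm{rate}}
\DeclareMathOperator*{\Res}{Res}

\begin{document}
\title{The Error Exponent of Collaborative Learning with Bounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the dynamics of Su, Zubeldia and Lynch, in which $N$ individuals with $K+1$ memory states each look for the best of $K$ Bernoulli arms by imitating random peers. Those authors proved that the group settles on a wrong arm with probability exponentially small in $N$. We ask how large the exponent really is. Let $p_1>p_2\ge\dots\ge p_K$ be the mean rewards and let $\mu$ be the exploration probability.
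\begin{itemize}
\item The exponent is at least an absolute constant times $\frac{\mu}{K}\log\bigl(1+\frac{K}{\mu H}\bigr)$, where $H=\sum_{k\ge2}\frac{p_1}{p_1-p_k}$. This is tight up to a factor that depends only on $p_K/p_1$.
\item As the gaps shrink, the exponent is asymptotic to $1-z/p_1$ for every fixed $\mu$, where $z$ is the largest critical point of the polynomial with roots $p_1,\dots,p_K$.
\item The same dynamics learn the best arm on every connected graph of maximum degree $o(N)$. Earlier results required a regular or doubly stochastic graph.
\end{itemize}
The second result rests on a version of the gambler's ruin formula for $K$ competing arms. It gives the exact exponent, for arbitrary gaps, when every individual starts with a preference.
\end{abstract}

\section{Introduction}\label{sec:intro}
A group often has to settle on one of several options whose quality can be learned only by trying them, while its members remember very little. Two standard examples are the following.
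\begin{itemize}
\item Markets: a buyer keeps in mind the last brand that satisfied her, and now and then tries the brand that a friend uses.
\item Insect colonies and robot swarms: a scout is committed to one site at a time, and can be recruited to inspect another.
\end{itemize}
Such situations are modeled by {\em multi-armed bandits} \cite{ACF}. A lone player with finite memory cannot converge to the best arm \cite{CH}. Su, Zubeldia and Lynch \cite{SZL} showed that a large group of such players can. In their dynamics an individual stores one preferred arm, tries the arm of a random peer, and switches if that arm pays. An individual with no preference tries a uniformly random arm instead with probability $\mu$. Let $\varphi_N$ be the probability that $N$ initially undecided individuals end up agreeing on a wrong arm. The main theorem of \cite{SZL} states that, for $\delta\in(0,1]$,
\begin{equation}\label{eq:old}
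\varphi_N\le \Bigl(\frac{p_1}{p_2}\Bigr)^{-(1-\delta)\frac{\mu p_1}{Ke}N}+e^{-\frac{\mu p_1}{Ke}\frac{\delta^2}{2}N}.
\end{equation}
The exponent of this bound is at most $\frac{\mu p_1}{Ke}\min\{\log\frac{p_1}{p_2},\frac12\}$. Later work carried the result over to regular and doubly stochastic graphs \cite{SZL2}, and reached general graphs with a different algorithm \cite{Li}. To our knowledge, the order of the true exponent was not known even on the clique.

\paragraph{Contributions}
We leave the dynamics unchanged and bound $\varphi_N$ from both sides.
\begin{itemize}
\item We show that the exponent is governed by
\begin{equation}\label{eq:I}
I\triangleq\frac{\mu}{K}\log\Bigl(1+\frac{K}{\mu H}\Bigr),\qquad\text{where}\quad H\triangleq\sum_{k=2}^K\frac{p_1}{p_1-p_k}.
\end{equation}
It is always $\Omega(I)$. It is $\Theta(I)$, uniformly in $K$, $\mu$ and the gaps, when $p_K/p_1$ is bounded below (Theorem \ref{thm:main}).
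\item We give a bound that uses the same parameters as \eqref{eq:old} and is smaller for all of their values (Theorem \ref{thm:worst}). Together with Theorem \ref{thm:main}, it determines the best exponent obtainable from $(K,\mu,p_1,p_2)$ up to an absolute constant. A version of it holds on every connected graph (Theorem \ref{thm:graph}).
\item When all individuals start with a preference, we find the failure probability up to an additive error $(p_2/p_1)^N$, and hence its exact exponent (Theorem \ref{thm:ruin}). For the undecided start, we then obtain the exponent with its sharp constant as the gaps shrink (Theorem \ref{thm:small}).
\end{itemize}
Section \ref{sec:results} states the results and outlines the arguments. Complete proofs are in the appendices, and Section \ref{sec:conclusion} compares the results with earlier work.

\section{Model and Algorithm}\label{sec:model}
\paragraph{Model}
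The model is that of \cite{SZL}. There are $K\ge2$ arms. A pull of arm $k$ pays $1$ with probability $p_k$ and $0$ otherwise, where $p_1>p_2\ge\dots\ge p_K\ge0$ and $p_2>0$. Each of $N$ individuals has a memory state in $\{0,1,\dots,K\}$. State $k\ge1$ is a preference for arm $k$, and an individual in state $0$ is {\em undecided}. Individuals act at the ticks of independent Poisson clocks of rate $\lambda$.

\paragraph{Learning dynamics: Algorithm}
Fix $\mu\in(0,1]$. At each tick of its clock an individual takes two steps.
\begin{enumerate}
\item {\bf Sampling.} If it is undecided, then with probability $\mu$ it pulls a uniformly random arm. In all other cases it picks one of the $N$ individuals uniformly at random and pulls that individual's preferred arm, if there is one.
\item {\bf Adopting.} If an arm was pulled and paid $1$, that arm becomes its preference.
\end{enumerate}

\paragraph{System state}
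Let $X_k$ be the number of individuals in state $k$. Put $X=(X_0,\dots,X_K)$, $x=X/N$ and $a=\mu/K$. Dividing all rates by $\lambda p_1$ does not affect absorption probabilities. {\em In all lemmas and proofs we therefore take $\lambda=1$ and $p_1=1$}; the theorems are stated for general $p_1$. Write $j\to k$ for a jump in which one individual moves from state $j$ to state $k\ge1$. The rates are
\begin{equation}\label{eq:rates}
\begin{array}{lll}
\text{uniform jumps:} & 0\to k & \text{at rate } aX_0p_k,\\
\text{social jumps:} & 0\to k & \text{at rate } (1-\mu)x_0X_kp_k,\\
 & j\to k & \text{at rate } x_jX_kp_k\quad(j\ge1,\ j\ne k).
\end{array}
\end{equation}
The generator is $\cL f=\sum\rate\cdot\Delta f$, where the sum runs over jumps and $\Delta f$ is the change of $f$ in a jump. The chain almost surely reaches a state in which everyone prefers the same arm. Let $\varphi_N(X)$ be the probability, starting from $X$, that this arm is not arm $1$. Thus $\varphi_N=\varphi_N(N,0,\dots,0)$. The lower and upper {\em error exponents} are
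\[
\Elo\triangleq\liminf_{N\to\infty}\frac1N\log\frac1{\varphi_N},\qquad
\Ehi\triangleq\limsup_{N\to\infty}\frac1N\log\frac1{\varphi_N}.
\]

\section{Main Results}\label{sec:results}
\subsection{Learnability}
\begin{theorem}\label{thm:main}
Let $I$ and $H$ be as in \eqref{eq:I}. For all $N$, $K$, $\mu$ and $p_1,\dots,p_K$,
\[
\varphi_N\le 2N e^{-NI/384}.
\]
If moreover $\kappa\triangleq p_K/p_1>0$, then
\[
\frac{I}{384}\le\Elo\le\Ehi\le\frac{4\mu}{\kappa K}\log\Bigl(1+\frac{16K}{\kappa^3\mu H}\Bigr)\le\frac{64}{\kappa^4}\,I.
\]
\end{theorem}
We have not optimized the constants. For $\kappa$ bounded below, the theorem shows two regimes. If $\mu\ge K/H$, the exponent has order $1/H$, and further exploration gains only a constant factor. If $\mu\ll K/H$, it has order $\frac\mu K\log\frac{K}{\mu H}$. The ratio of $I$ to the exponent of \eqref{eq:old} is unbounded in both regimes. For example, take $\mu=p_1=1$, $p_2=1-1/K$, and $p_k=1/2$ for $k\ge3$. The exponent is then $\Theta(1/K)$, whereas \eqref{eq:old} gives $O(1/K^2)$.

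\begin{proof}[{\bf Proof Sketch of Theorem \ref{thm:main}}]
We measure $X_1$ against a count of its competitors in which each arm is weighted by its inverse gap. Set $v_0=0$, $v_1=H$, and $v_k=1/(1-p_k)$ for $k\ge2$. Define
\[
D=N+\sum_kv_kX_k,\quad U=\frac{NX_1}{D},\qquad
W=aHX_0+\sum_kv_kX_k,\quad V=aX_0\log\Bigl(1+\frac NW\Bigr).
\]
The potential $U$ accounts for the current supporters of arm $1$, and $V$ for those that exploration has yet to supply. Initially $U=0$ and $V=NI$. Both vanish when the group has failed.
\begin{lemma}\label{lem:UV}
Suppose $N\ge12H$, and let $\omega=N/D$ and $\rho=HX_1/D$. Then
\[
\frac{\cL e^{-U/12}}{e^{-U/12}}\le aX_0\,\omega\Bigl(\frac\rho3-\frac1{16}\Bigr),\qquad
\frac{\cL e^{-V/144}}{e^{-V/144}}\le\frac{aX_0\,\omega}{24}.
\]
\end{lemma}
So the gain in $U$ pays for the loss in $V$, unless $U$ is already of order $N/H$. This gives the upper bound on $\varphi_N$. For the converse we use a similar ratio with a large multiplier in place of a small one. Let
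\[
B(x)=\sum_{k\ge2}v_kx_k+\frac{\kappa}{2}aHx_0,\qquad \psi(x)=\frac{x_1+4ax_0/\kappa}{B(x)}.
\]
\begin{lemma}\label{lem:sub}
Fix the parameters, with $\kappa>0$. For all large $N$ and all states with $\psi(x)\le\kappa/2$,
\[
\varphi_N(X)\ge e^{-4N\psi(x)/\kappa}-e^{-2N}.
\]
\end{lemma}
With probability at least $e^{-aNT}$ nobody discovers arm $1$ before time $T$, and meanwhile $\psi$ decays exponentially. A suitable $T$ gives the bound on $\Ehi$. The details are in Appendix \ref{app:learn}.
\end{proof}

\subsection{Worst-Case Instances and General Graphs}
The next bound, like \eqref{eq:old}, sees only the two best arms. Put $\varepsilon=(p_1-p_2)/p_2$ and $r=p_2/p_1$.
\begin{theorem}\label{thm:worst}
For all $N$, $K$, $\mu$ and $p_1,\dots,p_K$,
\[
\varphi_N\le\Pi_N\triangleq\prod_{i=0}^{N-1}\Bigl(1+\frac{\varepsilon\mu/K}{\mu+(1-\mu)i/N}\Bigr)^{-1}\le\Bigl(1+\frac{\varepsilon\mu}{K}\Bigr)^{-N}\le\Bigl(\frac{p_1}{p_2}\Bigr)^{-\frac{\mu}{K}N}.
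\]
If $p_2=\dots=p_K$, then $\varphi_N\ge\Pi_N^{\,K/((K-1)(1-r))}$. If in addition $\mu=1$, then
\begin{equation}\label{eq:exact}
\varphi_N=\frac{(1+\varepsilon/K)^{-N}-r^N}{1-r^N}.
\end{equation}
\end{theorem}
Even the weakest of these upper bounds has an exponent at least $e/p_1$ times that of \eqref{eq:old}. Now fix $(K,\mu,p_1,p_2)$ and consider the smallest exponent over $p_3,\dots,p_K$. If $r\le1/2$, Theorem \ref{thm:worst} determines it within a factor $4$. If $r\ge1/2$, Theorem \ref{thm:main} determines it within an absolute factor, because $I$ is smallest when $p_2=\dots=p_K$, and then $\kappa=r$.

The same proof applies when the individuals are the vertices of a graph and each picks a uniformly random neighbor as its peer, as in \cite{SZL2}.
\begin{theorem}\label{thm:graph}
On any connected undirected graph with $N\ge2$ vertices, average degree $\deg_{\rm avg}$ and maximum degree $\deg_{\max}$, an initially undecided group fails with probability at most
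\[
\Bigl(1+\frac{\varepsilon\mu}{K}\Bigr)^{-N\deg_{\rm avg}/\deg_{\max}}.
\]
If the graph is regular, $\mu=1$ and $p_2=\dots=p_K$, the failure probability is exactly \eqref{eq:exact}.
\end{theorem}
In particular, for fixed arms and $\mu$, the failure probability tends to $0$ whenever $\deg_{\max}=o(N)$.

\begin{proof}[{\bf Proof Sketch of Theorems \ref{thm:worst} and \ref{thm:graph}}]
We multiply the gambler's ruin supermartingale $r^{X_1}$ by one factor for each undecided individual. This credits exploration over the whole run, with no warm-up period. On a graph, the factor of each vertex is raised to a power proportional to its degree. See Appendix \ref{app:worst}.
\end{proof}

\subsection{Exact Exponents}
Once nobody is undecided, the chain is a Moran model with $K$ types. For $K=2$ its absorption probabilities are given by the gambler's ruin formula. The next theorem covers all $K$.
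\begin{theorem}\label{thm:ruin}
Suppose $p_K>0$, $X_0=0$ and $X_1,X_2\ge1$. Let $\Gamma_1,\dots,\Gamma_K$ be independent, where $\Gamma_k$ is a sum of $X_k$ independent standard exponential variables. Let $\zeta$ be the unique root in $(p_2,p_1)$ of
\[
\sum_{k=1}^K\frac{p_k\Gamma_k}{\zeta-p_k}=0.
\]
Then
\begin{equation}\label{eq:sandwich}
\frac{\E[\zeta^N]-p_2^N}{p_1^N-p_2^N}\le\varphi_N(X)\le\frac{\E[\zeta^N]}{p_1^N}.
\end{equation}
If $X/N\to x$ with $x_1,x_2>0$, then $-\frac1N\log\varphi_N(X)$ converges to
\[
J(x)\triangleq\log p_1+\max_{1/p_1<s<1/p_2}\sum_{k=1}^Kx_k\log|1-sp_k|-\max_{p_2<w<p_1}\sum_{k=1}^Kx_k\log|w-p_k|.
\]
\end{theorem}
The two sides of \eqref{eq:sandwich} differ by at most $r^N$. For $K=2$ the left inequality is an equality, and $J(x)=x_1\log(p_1/p_2)$.

\begin{proof}[{\bf Proof Sketch of Theorem \ref{thm:ruin}}]
For a state with $X_0=0$, let $p_*(X)$ be the largest $p_k$ with $k\ge2$ and $X_k>0$, or $0$ if there is none. For $p_*(X)<w<1$ and $p_*(X)\le z<1$, define
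\[
S_X(w)=\sum_{k:X_k>0}\frac{p_k\Gamma_k}{w-p_k},\qquad
\pi_X(w)=\prob{S_X(w)>0},\qquad
G_z(X)=z^N+\int_z^1Nw^{N-1}\pi_X(w)\,dw.
\]
In the setting of the theorem, $G_{p_2}(X)=\E[\zeta^N]$. Writing $\pi_X(w)$ as a residue, we find that the generator turns the integrand into a derivative in $w$, so only a boundary term remains.
\begin{lemma}\label{lem:harm}
If $X_0=0$ and $0<X_1<N$, then $\cL G_z(X)\ge0$ for all $z\in[p_*(X),1)$, with equality at $z=p_*(X)$.
\end{lemma}
Optional stopping gives \eqref{eq:sandwich}, and large deviations for the $\Gamma_k$ give $J$. See Appendix \ref{app:exact}.
\end{proof}

We return to the undecided start and let the gaps shrink.
\begin{theorem}\label{thm:small}
Fix $K$, $\mu$ and $0=d_1<d_2\le\dots\le d_K$, and let $p_k=p_1(1-hd_k)$. Then
\[
\lim_{h\downarrow0}\frac{\Elo}{h}=\lim_{h\downarrow0}\frac{\Ehi}{h}=y^*,
\qquad\text{where $y^*\in(0,d_2)$ solves}\quad\frac1{y}=\sum_{k=2}^K\frac1{d_k-y}.
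\]
\end{theorem}
Equivalently, $hy^*=1-z/p_1$, where $z$ is the largest critical point of $\prod_k(z-p_k)$. The limit does not depend on $\mu$.

\begin{proof}[{\bf Proof Sketch of Theorem \ref{thm:small}}]
For small $h$, nearly everyone acquires a preference before the gaps matter, and the arms are then about equally popular. Theorem \ref{thm:ruin} gives the upper bound on $\Ehi$. For the other direction we count the remaining undecided individuals as supporters of arm $2$. Fix $\delta\in(0,1/4)$. Put $\tilde x_2=x_2+x_0+\delta$, and $\tilde x_k=x_k$ for the other $k\ge1$. Let $y(x)\in[0,d_2)$ solve
\begin{equation}\label{eq:y}
x_1=y\sum_{k\ge2}\frac{\tilde x_k}{d_k-y}.
\end{equation}
\begin{lemma}\label{lem:small}
For every sufficiently small $h$ there is $N_0$ such that $\varphi_N(X)\le e^{-(1-2\delta)Nh\,y(x)}$ whenever $N\ge N_0$ and $x_0\le\delta$.
\end{lemma}
Letting $\delta\downarrow0$ finishes the argument; see Appendix \ref{app:exact}.
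\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}
We have shown how the reliability of the dynamics of \cite{SZL} depends on all of the arms and on the exploration probability. The results relate to earlier work as follows.
\begin{itemize}
\item The proof of \eqref{eq:old} in \cite{SZL} counts the supporters of arm $1$ at a fixed time, and then compares their number with a biased random walk. This treats every competitor as arm $2$. Theorem \ref{thm:worst} refines that idea, while the other results on the clique need potentials that tell the competitors apart. Sums of inverse gaps are familiar from regret bounds for a single player \cite{ACF}.

\item The follow-up \cite{SZL2} assumes a regular or doubly stochastic graph. Li et al.\ \cite{Li} handle general graphs by adding synchronous rounds and random walks that carry $O(\log N)$-bit messages. Theorem \ref{thm:graph} concerns the original algorithm. Weighting vertices by degree is standard for voter models \cite{SAR,BGKM}, and exponentials of weighted potentials are used for the Moran process in \cite{GLR}. For two opinions and no undecided state, the exact formula on regular graphs appears in \cite{BBCP}.

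\item From a decided state, \cite[Theorem 4.1]{SZL2} gives the exponent $x_1\log(p_1/p_2)$. On the clique, Theorem \ref{thm:ruin} replaces it by the true value. For three or more types, the results on fixation probabilities that we know of include expansions around the neutral case \cite{OW,BWM} and approximation algorithms \cite{GRS}. We are not aware of an earlier formula like \eqref{eq:sandwich}.
\end{itemize}
We have not determined the exact exponent from the undecided start for general fixed $\mu$ and $p_1,\dots,p_K$. Our two-sided estimate for an individual instance also weakens as $p_K/p_1\to0$.

\appendix

\section{Preliminaries}\label{app:prelim}
We use optional stopping for finite chains in the following form.
\begin{fact}\label{fact:stop}
Let $\tau$ be the hitting time of a set that contains all absorbing states. If $\cL f\le0$ outside this set, then $\E[f(X(\tau))]\le f(X(0))$. In particular, suppose that $f\ge0$, that $\cL f\le0$ on all states reachable from $X$, and that $f=1$ when everyone prefers the same wrong arm. Then $\varphi_N(X)\le f(X)$.
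\end{fact}
Throughout the appendices we write
\[
n=\sum_{k\ge2}x_k,\qquad m=\sum_{k\ge2}p_kx_k,\qquad M=x_1+m,\qquad \beta=1-\mu x_0=(1-\mu)x_0+x_1+n.
\]
By \eqref{eq:rates}, the social jumps give $X_k$ the drift $X_k(\beta p_k-M)$ for $k\ge1$. The mean-field equations are therefore
\begin{equation}\label{eq:ode}
\dot x_k=ap_kx_0+x_k(\beta p_k-M)\quad(k\ge1),\qquad
\dot x_0=-x_0\Bigl(a\sum_{k\ge1}p_k+(1-\mu)M\Bigr).
\end{equation}
The following is the standard estimate for chains with bounded Lipschitz rates \cite[Section 4]{DN}; see also \cite{SZL}.
\begin{proposition}\label{prop:fluid}
Start the chain and the solution $x(t)$ of \eqref{eq:ode} with everyone undecided. For all $T,\eta>0$ there are $C,c>0$, depending only on $K$, $T$ and $\eta$, such that
\[
\prob{\|X(T)/N-x(T)\|_\infty>\eta}\le Ce^{-cN}.
\]
The same holds if the uniform jumps $0\to1$ are deleted from both the chain and the equations.
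\end{proposition}

\section{Learnability}\label{app:learn}
\subsection{Proof of Lemma \ref{lem:UV}}
Note that $1\le v_k\le H$ for $k\ge1$, that $K\le2H$, and that $\omega,\rho\in[0,1]$.

\paragraph{The potential $U$}
Let $\chi_k=\mathbf 1_{\{k=1\}}-\rho v_k/H$. Then $\chi_1=1-\rho$, and $\chi_k\in[-\rho,0]$ for $k\neq1$. For a jump $j\to k$ put $\Delta\chi=\chi_k-\chi_j$, so that $|\Delta\chi|\le1$. Direct computation gives
\[
\Delta U=\omega\,\Delta\chi\cdot\frac{D}{D+v_k-v_j}.
\]
Since $|v_k-v_j|\le H\le\omega D/12$, the last fraction is within $\omega/11$ of $1$. Hence $|\Delta U|/12\le\omega|\Delta\chi|/11$. Using $e^u-1\le u+u^2$ for $|u|\le1$, and $\frac1{11}+\frac{12}{121}<\frac14$, we get
\begin{equation}\label{eq:onejump}
e^{-\Delta U/12}-1\le\frac{\omega}{12}\Bigl(-\Delta\chi+\frac\omega4|\Delta\chi|\Bigr).
\end{equation}

We first sum over social jumps. Let $b=(1-\mu)x_0+n$. Since $\sum_k\chi_kX_k=\omega X_1$, and $v_k(1-p_k)=1$ for $k\ge2$,
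\[
\sum_{\rm social}\rate\cdot\Delta\chi=\sum_{k\ge1}\chi_kX_k(\beta p_k-M)=\omega X_1(\beta-M+\beta n).
\]
We have $\beta-M\ge(1-\mu)x_0$ and $\beta n\ge n-\mu x_0$. Also $\omega X_1\mu x_0=(K/H)\rho aX_0\le2\rho aX_0$. Thus
\begin{equation}\label{eq:drift}
\sum_{\rm social}\rate\cdot\Delta\chi\ge\omega X_1b-2\rho aX_0.
\end{equation}
Social jumps into state $1$ have total rate $X_1b$, and jumps out of it have total rate $X_1m\le X_1b$. Any other social jump $j\to k$ has $|\Delta\chi|\le(v_j+v_k)X_1/D$. Among these other jumps, those entering a given state $k\ge2$ have total rate at most $X_kb$, and so do those leaving it. Therefore
\begin{equation}\label{eq:var}
\sum_{\rm social}\rate\cdot|\Delta\chi|\le2X_1b+\frac{X_1}{D}\cdot2b\sum_{k\ge2}v_kX_k\le4X_1b.
\end{equation}
By \eqref{eq:onejump}--\eqref{eq:var}, the social jumps contribute at most $\frac\omega{12}\cdot2\rho aX_0$ to $\cL e^{-U/12}/e^{-U/12}$. A uniform jump $0\to k$ has $\Delta\chi=\chi_k$. By \eqref{eq:onejump} and $\sum_{k\ge2}v_k=H$, these jumps contribute at most
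\[
\frac\omega{12}\,aX_0\Bigl(-\frac34(1-\rho)+\frac54\rho\Bigr).
\]
The total is $\frac{\omega}{12}aX_0(4\rho-\frac34)$, as claimed.

\paragraph{The potential $V$}
Since $aH\ge\mu/2$ and $v_k\ge1$ for $k\ge1$, we have $W\ge\frac N2(\mu x_0+1-x_0)\ge aN$. The function $W\mapsto\log(1+N/W)$ is convex, decreasing and at most $N/W$. Its derivative has absolute value $N/(W(W+N))\le\omega/W$. A jump $j\to k$ raises $W$ by at most $v_k$. Hence
\begin{equation}\label{eq:dV}
-\Delta V\le\frac{aN}{W}\mathbf 1_{\{j=0\}}+\frac{aX_0\,\omega\,v_k}{W}\le2.
\end{equation}
Jumps out of state $0$ have total rate at most $X_0(\mu x_0+1-x_0)\le X_0\min\{1,2W/N\}$. Summed against the rates, the first term in \eqref{eq:dV} therefore gives at most
\[
aX_0\min\Bigl\{\frac NW,2\Bigr\}\le\frac{3aX_0N}{N+W}\le3aX_0\omega.
\]
Jumps into state $k$ have total rate at most $aX_0+X_k$, and $\sum_{k\ge1}v_k(aX_0+X_k)\le2W$. So the second term gives at most $2aX_0\omega$. Finally, $e^u-1\le\frac65u$ on $[0,\frac1{72}]$, and $\frac65\cdot\frac{5}{144}=\frac1{24}$. \qed

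\subsection{Proof of Lemma \ref{lem:sub}}
The set $\mathcal D=\{x:x_1+4ax_0/\kappa\le\kappa B(x)/2\}$ is compact and omits the point with $x_1=1$. So $x_0+n$ and $B$ are bounded away from $0$ on $\mathcal D$, and $\psi$ is smooth near $\mathcal D$. A dot denotes the derivative along \eqref{eq:ode}.

Write $B=B_0+B_1$ with $B_1=\frac\kappa2aHx_0$. Since $\dot x_0\ge-x_0$ and $\sum_{k\ge2}v_kp_k\ge\kappa H$,
\[
\dot B\ge(\beta-M)B_0-\beta n+B_1.
\]
Moreover
\[
(\beta-M)B_0-\beta n=(1-\mu)x_0(B_0-n)+\bigl[(n-m)B_0-n^2\bigr]-x_1n.
\]
Here $B_0-n=\sum_{k\ge2}p_kv_kx_k\ge\kappa B_0$. The bracket is nonnegative by the Cauchy--Schwarz inequality, because $n-m=\sum_{k\ge2}x_k/v_k$. We obtain the two bounds
\begin{equation}\label{eq:Bdot}
\dot B\ge(\beta-M)B-n,\qquad \dot B\ge\kappa(1-\mu)x_0B-x_1.
\end{equation}
We also have $\dot x_0\le-\kappa x_0\bigl(\mu+(1-\mu)(1-x_0)\bigr)$, and $x_1/B\le\kappa/2$ on $\mathcal D$. Hence, on $\mathcal D$,
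\[
\frac{d}{dt}\frac{x_1}{B}\le\frac{ax_0}{B}+\frac{x_1n}{B^2},\qquad
\frac{d}{dt}\frac{x_0}{B}\le-\frac\kappa2\cdot\frac{x_0}{B},\qquad\text{and so}\qquad
\dot\psi\le\frac{x_1n}{B^2}-\frac{ax_0}{B}.
\]

We now pass to the chain. Implied constants may depend on the parameters, but not on $N$ or on $x\in\mathcal D$. By Taylor's theorem,
\[
\sum\rate\cdot N\Delta\psi=N\dot\psi+O(x_0+x_1).
\]
Indeed, jumps involving state $0$ or $1$ have total rate $O(N(x_0+x_1))$, and each has remainder $O(1/N)$. The other jumps have total rate at most $N$. They fix the numerator of $\psi$, so each has remainder $O((x_0+x_1)/N)$.

Jumps out of state $1$ have total rate $Nx_1m\ge\kappa Nx_1n$. If $A\ge1/N$ denotes the numerator of $\psi$, a jump $1\to k$ satisfies
\[
-N\Delta\psi=\frac{B+Av_k}{B(B+v_k/N)}\ge\frac1B.
\]
Let $f=e^{-4N\psi/\kappa}$. The inequality $e^u-1\ge u+\frac12\max\{u,0\}^2$ gives
\[
\frac{\cL f}{f}\ge\frac{4N}{\kappa}\Bigl(-\dot\psi+\frac{2x_1n}{B^2}\Bigr)-O(x_0+x_1)
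\ge\frac{4N}\kappa\Bigl(\frac{x_1n}{B^2}+\frac{ax_0}{B}\Bigr)-O(x_0+x_1).
\]
Since $x_1n+x_0=(x_0+x_1)(x_0+n)$, this is nonnegative on $\mathcal D$ for large $N$. Stop the chain when it is absorbed or leaves $\mathcal D$. Absorption inside $\mathcal D$ is a failure and has $f=1$, while $f\le e^{-2N}$ outside $\mathcal D$. Fact \ref{fact:stop}, applied to $-f$, gives $f(X)\le\varphi_N(X)+e^{-2N}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Note that $I\le1/H$. If $N<12H$, the claimed bound on $\varphi_N$ exceeds $1$, so assume $N\ge12H$. Let $f=e^{-U/24-V/288}$. Lemma \ref{lem:UV} and the inequality $e^{(u+u')/2}\le\frac12(e^u+e^{u'})$ give
\[
\cL f\le\frac{aX_0\,\omega}{6}\Bigl(\rho-\frac1{16}\Bigr)f.
\]
If $\rho>1/16$, then $U=N\rho/H>N/(16H)$. So in every state $\cL f\le\frac16aX_0e^{-N/(384H)}$. Since $\cL X_0\le-aX_0$, Fact \ref{fact:stop} applies to $f+\frac16X_0e^{-N/(384H)}$. It yields
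\[
\varphi_N\le e^{-NI/288}+\frac N6e^{-N/(384H)}\le2Ne^{-NI/384}.
\]

For the converse, let $L=16/\kappa^3$ and $T=\frac2\kappa\log(1+\frac{L}{aH})$. The uniform jumps $0\to1$ can be generated by separate clocks of rate $a$, one for each individual. With probability $e^{-aNT}$ none of these rings in $[0,T]$. Conditionally on this event, the chain runs on $[0,T]$ with those jumps deleted.

The corresponding mean-field solution has $x_1\equiv0$ and still satisfies \eqref{eq:Bdot}. Since $a(K-1)\ge\mu/2$, it also satisfies $\dot x_0\le-\kappa x_0(\mu/2+(1-\mu)(1-x_0))$. Hence $\frac d{dt}\log(x_0/B)\le-\kappa/2$. As $\psi(x(0))=8/(\kappa^2H)$,
\[
\psi(x(T))\le\frac{8e^{-\kappa T/2}}{\kappa^2H}=\frac{\kappa a}{2}\cdot\frac{L}{aH+L}<\frac\kappa4.
\]
Proposition \ref{prop:fluid}, the Markov property and Lemma \ref{lem:sub} now give
\[
\Ehi\le aT+\frac4\kappa\psi(x(T))\le\frac{2a}{\kappa}\log\Bigl(1+\frac L{aH}\Bigr)+\frac{2aL}{aH+L}\le\frac{4a}\kappa\log\Bigl(1+\frac L{aH}\Bigr).
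\]
The last inequality of the theorem follows from $1+Lu\le(1+u)^L$ for $u\ge0$. \qed

\section{Worst-Case Instances and General Graphs}\label{app:worst}
Recall that $p_1=1$, so $r=p_2$ and $1-r=r\varepsilon$. Consider an undecided individual whose peer is in state $k$ with probability $\xi_k$. It moves to state $k$ at rate $p_k(a+(1-\mu)\xi_k)$. Put $s=\mu+(1-\mu)(1-\xi_0)\le1$. If $1\le q\le1+\varepsilon a/s$, then
\begin{multline}\label{eq:local}
(a+(1-\mu)\xi_1)(rq-1)+\sum_{k\ge2}p_k(a+(1-\mu)\xi_k)(q-1)\\
\le r\bigl[s(q-1)-\varepsilon(a+(1-\mu)\xi_1)\bigr]\le0.
\end{multline}
Both inequalities are equalities when $\mu=1$, $p_2=\dots=p_K$ and $q=1+\varepsilon a$.

\subsection{Proof of Theorem \ref{thm:worst}}
Let $s_i=\mu+(1-\mu)i/N$ and $q_i=1+\varepsilon a/s_i$. Define
\[
f(X)=r^{X_1}\prod_{i=N-X_0}^{N-1}q_i^{-1}.
\]
Jumps of decided individuals contribute $X_1\sum_{k\ge2}x_k[(r-1)+p_k(1/r-1)]\le0$ to $\cL f/f$. Jumps of undecided individuals contribute at most $0$, by \eqref{eq:local} with $\xi=x$ and $q=q_{N-X_0}$. Fact \ref{fact:stop} gives $\varphi_N\le\Pi_N$. The next two inequalities follow from $s_i\le1$ and $(1+\varepsilon)^a\le1+\varepsilon a$.

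Now let $p_2=\dots=p_K$. If $\mu=1$, then $\cL f=0$. So $\Pi_N=\varphi_N+(1-\varphi_N)r^N$, which is \eqref{eq:exact}. For general $\mu$, put $\gamma=K/((K-1)(1-r))\ge1$. Suppose $X_1=0$ and $i$ individuals are decided. The next individual to decide avoids arm $1$ with probability
\[
\Bigl(1+\frac{a}{r(s_i-a)}\Bigr)^{-1}\ge\Bigl(1+\frac{\gamma\varepsilon a}{s_i}\Bigr)^{-1}\ge q_i^{-\gamma},
\]
because $s_i-a\ge s_i(K-1)/K$. Multiplying over $i$ shows that arm $1$ is never adopted with probability at least $\Pi_N^\gamma$. \qed

\subsection{Proof of Theorem \ref{thm:graph}}
Let $q=1+\varepsilon a$ and $\gamma_i=\deg(i)/\deg_{\max}\le1$. Define
\[
f=\prod_{i\text{ in state }1}r^{\gamma_i}\prod_{i\text{ in state }0}q^{-\gamma_i}.
\]
We use the inequality $u^{\gamma_i}-1\le\gamma_i(u-1)$ for $u>0$. An undecided vertex $i$ contributes to $\cL f/f$ at most $\gamma_i$ times the left side of \eqref{eq:local}, which is at most $0$. Every other jump that changes $f$ takes place along an edge joining a vertex $i$ in a state $k\ge2$ to a vertex $j$ in state $1$. Such an edge contributes
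\[
\frac{r^{\gamma_i}-1}{\deg(i)}+p_k\,\frac{r^{-\gamma_j}-1}{\deg(j)}\le\frac{(r-1)+p_k(1/r-1)}{\deg_{\max}}\le0.
\]
The graph is connected, so the chain reaches consensus almost surely. Optional stopping bounds the failure probability by $q^{-\sum_i\gamma_i}$, as claimed. If the graph is regular, $\mu=1$ and $p_2=\dots=p_K$, then $\cL f=0$, and \eqref{eq:exact} follows as before. \qed

\section{Exact Exponents}\label{app:exact}
\subsection{Proof of Lemma \ref{lem:harm}}
Fix $w\in(p_*(X),1)$. No jump introduces an arm that is absent from $X$, so we discard the absent arms. Put
\[
u_k=\frac{w-p_k}{1-sp_k},\qquad F_X(w,s)=\prod_ku_k^{X_k}=\frac{P_X(w)}{Q_X(s)},
\]
where $P_X(w)=(1-w)^{X_1}\prod_{k\ge2}(w-p_k)^{X_k}$ and $Q_X(s)=(s-1)^{X_1}\prod_{k\ge2}(1-sp_k)^{X_k}$.

\paragraph{A residue formula}
With $\tau=ws-1$, the moment generating function of $S_X(w)$ is, where finite,
\begin{equation}\label{eq:mgf}
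\E\bigl[e^{\tau S_X(w)}\bigr]=\prod_k\Bigl(1-\frac{\tau p_k}{w-p_k}\Bigr)^{-X_k}=w^{-N}F_X(w,s).
\end{equation}
By Laplace inversion, for $c<0$ close to $0$,
\[
1-\pi_X(w)=-\frac1{2\pi i}\int_{c-i\infty}^{c+i\infty}\E\bigl[e^{\tau S_X(w)}\bigr]\frac{d\tau}{\tau}.
\]
The integrand is rational and is $O(|\tau|^{-N-1})$ at infinity. Its only possible pole to the left of the contour is $\tau=w-1$, that is, $s=1$. Closing the contour gives
\begin{equation}\label{eq:res}
w^{N-1}\bigl(1-\pi_X(w)\bigr)=\Res_{s=1}\frac{F_X(w,s)}{1-ws}.
\end{equation}
The same formula holds at every state reachable from $X$, including those where arm $1$ has $0$ or $N$ supporters.

\paragraph{The action of the generator}
Let
\[
\Sigma_0=\sum_k\frac{X_k}{w-p_k},\qquad\Sigma_1=\sum_k\frac{X_kp_k}{1-sp_k},\qquad\Sigma_2=\sum_k\frac{X_kp_k^2}{1-sp_k}.
\]
Then
\[
\sum_kX_kp_ku_k=w\Sigma_1-\Sigma_2,\qquad\sum_kX_kp_k=\Sigma_1-s\Sigma_2,\qquad\sum_k\frac{X_k}{u_k}=sN+(1-ws)\Sigma_0.
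\]
Consequently
\[
\frac{N\cL F_X}{F_X}=\sum_{j,k}X_jX_kp_k\Bigl(\frac{u_k}{u_j}-1\Bigr)
=(1-ws)\Bigl[\Sigma_0(\Sigma_1-\Sigma_2)+\bigl((w-1)\Sigma_0-N\bigr)\Sigma_1\Bigr].
\]
The function $F_X\Sigma_1=\partial_sF_X$ has no residue in $s$. Also $\Sigma_0$ does not depend on $s$, and $\Sigma_0P_X=P_X'$. Applying $N\cL$ to \eqref{eq:res} therefore gives
\[
\cL\bigl[Nw^{N-1}\pi_X(w)\bigr]=-c_XP_X'(w),\qquad
c_X=\Res_{s=1}\frac1{Q_X(s)}\sum_{k\ge2}\frac{X_kp_k(1-p_k)}{1-sp_k}.
\]
For $k\ge2$, the function $1/(1-sp_k)$ has nonnegative Taylor coefficients at $s=1$. Hence $c_X\ge0$. Integrating over $w\in(z,1)$ and using $P_X(1)=0$, we get
\[
\cL G_z(X)=c_XP_X(z).
\]
This is nonnegative for $z\in[p_*(X),1)$ and vanishes at $z=p_*(X)$. \qed

\subsection{Proof of Theorem \ref{thm:ruin}}
At the initial state, $S_X$ decreases from $+\infty$ to $-\infty$ on $(p_2,1)$. So $\pi_X(w)=\prob{\zeta>w}$, and $G_{p_2}(X)=\E[\zeta^N]$. In general $G_z=1$ when $X_1=0$, and $G_z=z^N$ when $X_1=N$. By Lemma \ref{lem:harm}, $\cL G_{p_2}\ge0$, so optional stopping gives
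\[
\E[\zeta^N]\le\varphi_N(X)+(1-\varphi_N(X))p_2^N.
\]
This is the left inequality of \eqref{eq:sandwich}, and it is an equality if $K=2$.

For the right inequality, let $G(X)=G_{p_*(X)}(X)$. Since $\pi_X\le1$, the value $G_z(X)$ is nondecreasing in $z$. A jump cannot increase $p_*$. Hence $\cL G(X)\le\cL G_z(X)=0$ at $z=p_*(X)$. Fact \ref{fact:stop} gives $\varphi_N(X)\le G(X)=\E[\zeta^N]$.

It remains to find the exponent. Let
\[
\alpha(w)=\sum_kx_k\log|w-p_k|,\qquad\gamma(s)=\sum_kx_k\log|1-sp_k|.
\]
These functions are strictly concave on $(p_2,1)$ and $(1,1/p_2)$ respectively, and tend to $-\infty$ at the endpoints. Let $w^*$ and $s^*$ be their maximizers, and put $z^*=1/s^*$. Then $J=\gamma(s^*)-\alpha(w^*)$, which is continuous in $x$. The first-order conditions give
\begin{equation}\label{eq:foc}
\sum_k\frac{x_kp_k}{z^*-p_k}=0,\qquad\sum_k\frac{x_kp_k}{w^*-p_k}=-1,
\end{equation}
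so $z^*<w^*$. Since $\alpha(z^*)-\gamma(s^*)=\log z^*$, we also have
\begin{equation}\label{eq:Jz}
e^{-J}\ge z^*>p_2.
\end{equation}

For the upper bound, evaluate these quantities at $X/N$. For $w\ge z^*$, Chernoff's bound with $\tau=ws^*-1\ge0$ and \eqref{eq:mgf} give $\pi_X(w)\le w^{-N}e^{-NJ}$. Hence
\[
\E[\zeta^N]\le(z^*)^N+\int_{z^*}^1\frac Nw\,e^{-NJ}dw\le\Bigl(1+N\log\frac1{p_2}\Bigr)e^{-NJ}.
\]

For the lower bound, evaluate them at the limit $x$, and use $\E[\zeta^N]\ge(w^*)^N\pi_X(w^*)$. By \eqref{eq:mgf}, $\frac1N\log\E[e^{\tau S_X(w^*)}]$ converges to $\alpha(w^*)-\gamma(\frac{1+\tau}{w^*})-\log w^*$. This limit is smooth on an open interval around $0$ and tends to infinity at its ends. It is minimized at $\tau=w^*s^*-1>0$. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, $\frac1N\log\pi_X(w^*)$ converges to the minimum value $-J-\log w^*$.

Thus $\frac1N\log\E[\zeta^N]\to-J$. By \eqref{eq:Jz}, the term $p_2^N$ in \eqref{eq:sandwich} is negligible. \qed

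\subsection{Proof of Lemma \ref{lem:small}}
The right side of \eqref{eq:y} has positive derivative in $y$. It tends to infinity as $y\uparrow d_2$, because $\tilde x_2\ge\delta$. So $y(x)$ is well defined and smooth up to the boundary of the simplex. It does not depend on $h$, and it vanishes exactly when $x_1=0$. Let $\theta_k=\partial y/\partial x_k$. Then $\theta_1$ is bounded below by a positive constant, and $\theta_k\le0$ for $k\ge2$.

Let $f=e^{-\nu Nhy}$ with $\nu=1-2\delta$. Since $x_0$ never increases, it suffices by Fact \ref{fact:stop} to show that $\cL f\le0$ when $x_0\le\delta$. This is clear if $x_1=0$, where $f$ is maximal. So assume $x_1>0$. Define
\[
Q=\sum_{1\le j<k}x_jx_k(\theta_j-\theta_k)^2,\qquad R=\sum_{1\le j<k}x_jx_k(d_k-d_j)(\theta_j-\theta_k).
\]
We first show that $R\ge(1-\delta)Q$. With sums over $k\ge1$, put
\[
g_k=\frac1{d_k-y},\qquad Z=\sum_k\tilde x_kg_k^2,\qquad u=1-x_0,\qquad\xi=x_0+\delta.
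\]
Equation \eqref{eq:y} reads $\sum_k\tilde x_kg_k=0$. Hence $\theta_k=-g_k/Z$ and $\sum_kx_kg_k=-\xi g_2$. Expanding the double sums gives
\[
ZQ=u-\frac{\xi(u+\xi)g_2^2}{Z},\qquad ZR=u^2+\xi g_2\sum_kx_k(d_k-y)\ge u(u-\xi g_2y).
\]
Since $-1/y=g_1\le g_k\le g_2$, we have $\sum_k\tilde x_k(g_k-g_1)(g_2-g_k)\ge0$. This says that $Z\le(u+\xi)g_2/y$. Therefore $ZQ\le u-\xi g_2y$, and $R\ge uQ\ge(1-\delta)Q$.

A jump out of state $0$ moves mass from $\tilde x_2$ to some $\tilde x_k$. This cannot decrease $y$, so it cannot increase $f$. For a jump $j\to k$ with $j\ge1$, we have $N\Delta y=\theta_k-\theta_j+O(1/N)$. The error is $O(x_1/N)$ if $j,k\ge2$, because $y$ vanishes identically on $\{x_1=0\}$. Altogether these errors contribute $O(x_1n)$ to $\cL f/f$.

Now pair $j\to k$ with $k\to j$, and put $\sigma=\nu h(\theta_j-\theta_k)$. Then
\[
p_k(e^\sigma-1)+p_j(e^{-\sigma}-1)\le-h(d_k-d_j)\sigma+2(\cosh\sigma-1).
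\]
Summing over pairs, for small $h$ we get
\[
\frac{\cL f}{f}\le\nu Nh^2\bigl(-R+\nu(1+O(h^2))Q\bigr)+O(x_1n)\le-\frac{\nu\delta}{2}Nh^2Q+O(x_1n).
\]
The implied constants do not depend on $N$, $h$ or $x$. Since $Q\ge\theta_1^2x_1n$, the right side is nonpositive for large $N$. \qed

\subsection{Proof of Theorem \ref{thm:small}}
\paragraph{Lower bound on $\Elo$}
Fix $\delta$, and choose $T$ with $e^{-\mu T}\le\delta/2$. At $h=0$, the solution of \eqref{eq:ode} has $x_0(T)\le\delta/2$ and $x_1(T)=\dots=x_K(T)$. The solution depends continuously on $h$. So for small $h$, Proposition \ref{prop:fluid} shows that $X(T)/N$ lies in the set
\[
\{x:\ x_0\le\delta,\ |x_k-1/K|\le\delta\text{ for all }k\ge1\}
\]
except with probability $Ce^{-cN}$, where $c>0$ does not depend on $h$. Let $y_\delta$ be the minimum of $y(x)$ over this set. Lemma \ref{lem:small} gives $\Elo\ge\min\{c,(1-2\delta)hy_\delta\}$. By \eqref{eq:y}, $y_\delta\to y^*$ as $\delta\downarrow0$. Hence $\liminf_{h\downarrow0}\Elo/h\ge y^*$.

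\paragraph{Upper bound on $\Ehi$}
Take $h$ so small that $p_K\ge1/2$, and let $T=\frac4\mu\log\frac1h$. The solution of \eqref{eq:ode} satisfies $x_0(T)\le e^{-\mu T/2}=h^2$ and
\[
x_k(T)=\int_0^Tap_kx_0(t)\exp\Bigl(\int_t^T(\beta p_k-M)\,dt'\Bigr)dt.
\]
Thus $p_ke^{-hd_kT}\le x_k(T)/x_1(T)\le1$, and so $x_k(T)\to1/K$ as $h\downarrow0$. With probability tending to $1$ as $N\to\infty$, the vector $X(T)/N$ is within $h^2$ of $x(T)$. On this event, $i\triangleq X_0(T)\le2h^2N$.

The total jump rate is at most $N$. So in any state the next jump reduces $X_0$ with probability at least $\mu X_0/(2N)$. Hence the $i$ jumps after time $T$ all reduce $X_0$ with probability at least
\[
i!\Bigl(\frac\mu{2N}\Bigr)^i\ge\Bigl(\frac{\mu i}{2eN}\Bigr)^i\ge\Bigl(\frac{\mu h^2}{e}\Bigr)^{2h^2N}.
\]
After these jumps nobody is undecided, and the scaled state $x'$ is within $3h^2$ of $x(T)$.

The limit in Theorem \ref{thm:ruin} holds along every convergent sequence of states, so it is uniform over this compact set of $x'$. By \eqref{eq:foc} and \eqref{eq:Jz}, we have $J(x')\le-\log(1-hy')$, where $y'\in(0,d_2)$ solves $\sum_kx'_kp_k/(d_k-y')=0$. As $h\downarrow0$, $y'\to y^*$ uniformly in $x'$. Therefore
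\[
\Ehi\le2h^2\log\frac{e}{\mu h^2}+hy^*+o(h)=hy^*+o(h),
\]
which completes the proof. \qed

\end{document}
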